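# The identities of positive densities are finitely based exactly up to three random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang's cain algebra handles joint densities through equational laws for product, division and marginalization. We determine when finitely many such laws can be complete. We consider functions bounded away from zero and infinity on a product of $n$ probability spaces, with no renaming of random variables. For $n\le 2$ the familiar laws imply every valid identity. For $n=3$ they do not, but they become complete when three hexagon laws are added. For $n\ge4$ no finite set of valid identities is complete, nor is any set with boundedly many nested marginalizations. The missing identities can be taken to involve only the bivariate marginals of one density. For every $n$, the familiar laws become complete after adding one non-equational rule, the cancellation of a test function.

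**Keywords** Cain · Chordal graph · Equational logic · Finite basis problem · Marginalization · Probability density function

## 1 Introduction

Much of probabilistic reasoning consists in multiplying densities, dividing them and integrating out variables. Shenoy and Shafer (1990) isolated the laws of product and marginalization on which local computation rests, and Lauritzen and Jensen (1997) studied division in that setting. Wang (2010) built a universal algebra on these operations, the *cain*, in which conditional independence statements are equations. The aim was to reason about densities by rewriting equations with a few fixed laws, so that derivations could be automated.

This aim raises a question of completeness. Do the laws imply every identity that densities satisfy? If not, can finitely many further laws repair them? The known negative results concern implications between conditional independence statements when the number of variables is unbounded (Studený 1992; Kühne and Yashfe 2022; Li 2023). They do not address identities on a fixed set of variables.

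We answer both questions for positive functions bounded away from zero and infinity, with probability reference measures and no renaming of variables. The familiar laws are complete exactly for $n\le2$, and a finite complete list exists exactly for $n\le3$. For every $n$, one further rule of inference gives a complete calculus.

The closest earlier results concern relations in place of densities. Representable cylindric algebras, with or without diagonals, are finitely axiomatizable in dimension two and not in dimension three or more (Monk 1969; Johnson 1969; Henkin et al. 1985). Venema (1995) obtained a finite calculus for them by adding a rule with a fresh variable, and our rule is in that spirit. For densities the threshold is different. Finite presentations are also known for graphs of treewidth at most two or three (Cosme Llópez and Pous 2017; Doumane et al. 2024) and for Boolean probabilistic circuits (Piedeleu et al. 2024). These languages allow renaming.

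Our method is to regard a formula as a coloured graph together with a triangulation of it. Several ingredients are borrowed. Separating graphs by counting maps goes back to Lovász (see Lovász 2012), and the role of automorphisms of prime order in modular counting appears in Faben and Jerrum (2015). The substitution $x=1+y$ is that of Magnus (1935). Coloured triangulations come from phylogenetics (Buneman 1974; Bodlaender and Kloks 1993), where hardness proofs force paths to advance in step (Bodlaender et al. 1992; de Vlas 2024). Acharya et al. (2024) use a hexagon move for cyclically coloured polygons.

Section 2 defines the algebra, states the main theorem and introduces the graphs. Section 3 contains the completeness results and Sect. 4 the incompleteness results. Section 5 discusses their scope. The two longest proofs are in the Appendix.

## 2 The density algebra

### 2.1 Definition and basic properties

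Let $N=\{1,\dots,n\}$ index the random variables. We call its elements *colours*.

**Definition 1** *(density algebra)* Let $(X_i,\mu_i)$, $i\in N$, be probability spaces. Their *density algebra* consists of the positive measurable functions on $\prod X_i$ that are bounded away from $0$ and $\infty$. Its operations are the pointwise product and inverse, the constant $1$, and the marginalizations $E_if=\int f\,d\mu_i$. The algebra is *finite* if each $X_i$ is finite with positive weights.

*Terms* are built from indeterminates $x,y,\dots$ by these operations. The *depth* of a term or identity is the largest number of nested marginalizations in it. An identity is *valid* if it holds in every density algebra. A *basis* is a set of valid identities that implies all valid identities in equational logic. For $A\subseteq N$ we write $E_A$ for the composite of the $E_i$, $i\in A$.

The *basic laws* are:

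- B1: the laws of an Abelian group;
- B2: $E_i1=1$;
- B3: $E_i(x\cdot E_iy)=E_ix\cdot E_iy$;
- B4: $E_iE_jx=E_jE_ix$.

*Remark 1* If $x$ is a joint density, then $E_{N\setminus A}x$ is Wang's raising coin with context $A$, and the other coins are products and quotients of these. B1 corresponds to the cainoid axioms, and B3 and B4 to the marginalization rules of the cain. Using probability measures as reference measures makes marginalization a total operation and gives B2.

Let $n=3$ and $N=\{a,b,c\}$. Given a word $z_0\cdots z_5$ of colours with $z_{r-1}\ne z_r$, put $K_r=E_kx_r$, where $k$ is the colour other than $z_{r-1}$ and $z_r$. Thus $K_r$ is an arbitrary kernel joining positions $r-1$ and $r$. Suppose $K$ joins positions $r,s$ and $L$ joins positions $s,t$, with $z_r,z_s,z_t$ distinct. Then $K\circ L=E_{z_s}(K\cdot L)$ is their matrix product. The *hexagon laws* are the following, for every assignment of $1,2,3$ to $a,b,c$:

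- H1, for $acbacb$: $\;K_1\circ((K_2\circ K_3)\circ(K_4\circ K_5))=((K_1\circ K_2)\circ(K_3\circ K_4))\circ K_5$;
- H2, for $abcacb$: $\;(K_1\circ K_2)\circ(K_3\circ(K_4\circ K_5))=(K_1\circ((K_2\circ K_3)\circ K_4))\circ K_5$;
- H3, for $acabcb$: $\;K_1\circ(K_2\circ((K_3\circ K_4)\circ K_5))=((K_1\circ(K_2\circ K_3))\circ K_4)\circ K_5$.

Each is valid, since it equates two bracketings of one matrix product.

For any $n$, the *test rule* is:

- T: from $E_N(g\cdot s)=E_N(g\cdot t)$ infer $s=t$, where $g=\prod_{i\in N}E_{N\setminus\{i\}}y_i$ and the $y_i$ are distinct indeterminates not occurring in $s$ or $t$.

**Theorem 1**

*(i) For $n\le2$ the basic laws form a basis.*

*(ii) For $n=3$ the basic laws do not form a basis, but together with the hexagon laws they do.*

*(iii) For $n\ge4$ there is no basis of bounded depth, and hence no finite basis.*

*(iv) For every $n$, the basic laws and the rule T derive exactly the valid identities.*

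Parts (i) and (ii) follow from Theorems 2 and 4 and Proposition 1. Part (iii) follows from Theorem 5, and part (iv) is Theorem 3.

### 2.2 Monomials and their graphs

A *letter* is a term $\ell$ with a specified *support* in $N$, such that the basic laws prove $E_i\ell=\ell$ for each $i$ outside the support. An indeterminate is a letter with support $N$. A *monomial* is built from letters and $1$ by products and marginalizations. It is *plain* if its letters are indeterminates, and its *degree* is then the number of their occurrences.

**Definition 2** *(graph)* A *graph* has finitely many coloured vertices. It has one *free* vertex $o_i$ of each colour $i$, and its other vertices are *bound*. It has a finite multiset of *edges*. Each edge is labelled by a letter and consists of one vertex of each colour in the support of that letter. An *isomorphism* is a bijection of vertices that preserves colours, free vertices, and labelled edges with their multiplicities.

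A monomial $M$ has a graph $G(M)$, defined from its syntax tree. Each occurrence of $E_i$ creates a bound vertex of colour $i$. The *bag* of a node contains one vertex of each colour $i$: the vertex created by the nearest $E_i$ strictly above the node, or $o_i$ if there is none. Each occurrence of a letter gives an edge inside its bag. Bound vertices lying in no edge are discarded.

Write $\chi(v)$ for the colour of $v$. By Fubini's theorem the value of $M$ is

$$\int\prod_{\text{edges }e}\ell_e\big((z_v)_{v\in e}\big)\prod_{v\text{ bound}}d\mu_{\chi(v)}(z_v).\tag{1}$$

So $M=M'$ is valid whenever $G(M)\cong G(M')$. When both monomials are plain, we call this identity a *reordering law*. The basic laws that do not mention the inverse are reordering laws.

**Lemma 1** *(i) If $o_i$ lies in no edge of $G(M)$, the basic laws prove $E_iM=M$, $E_i(M^{-1})=M^{-1}$ and $E_i(xM)=E_ix\cdot M$. (ii) If $G(M)\cong G(M')$, the basic laws and the reordering laws prove $M=M'$.*

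*Proof* B2 and B3 give $E_iE_iy=E_iy$. If $E_iu=u$, then B3 gives $E_i(xu)=E_ix\cdot u$, and taking $x=u^{-1}$ gives $E_i(u^{-1})=u^{-1}$. Part (i) follows by induction on $M$, using B4.

For (ii), replace each letter $\ell$ with support $A$ by $E_{N\setminus A}x_\ell$. This produces a reordering law. Now substitute $\ell$ for $x_\ell$. □

Let $U$ be a graph labelled by indeterminates. Take $X_i$ to be its set of vertices of colour $i$, and regard the weights $\mu_i(z)$ and the values $x(z)$ as independent variables. For any graph $G$ labelled by indeterminates, the expression (1) at the point $(o_1,\dots,o_n)$ is then a polynomial $Z_G$. It has one summand for each colour-preserving map of the bound vertices of $G$ into $U$. Let $\pi_U$ be the summand of $Z_U$ given by the identity map.

**Lemma 2** *(i) If $G$ and $U$ have equally many bound vertices of each colour, the coefficient of $\pi_U$ in $Z_G$ is the number of isomorphisms from $G$ to $U$. (ii) If a real linear combination of plain monomials vanishes in all finite density algebras, its coefficients sum to zero over each isomorphism class of graphs.*

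*Proof* The weights in $\pi_U$ force a contributing map to be a bijection onto the bound vertices of $U$. The other factors force the edges to correspond. This proves (i).

For (ii), add bound vertices lying in no edge until all the graphs have equally many bound vertices of each colour. The values do not change. The polynomials $Z_G$ now have the same degree of homogeneity in each $\mu_i$. A relation that holds for weights summing to one is therefore a polynomial identity. Apply (i), taking each graph in turn as $U$. □

### 2.3 Triangulations

An ordinary graph is *chordal* if every cycle of length at least four has a chord. A vertex is *simplicial* if its neighbours form a clique. We use three standard facts (Dirac 1961; Buneman 1974).

- Intersection graphs of subtrees of a tree are chordal.
- In a chordal graph, every minimal set separating two vertices is a clique.
- A chordal graph has a simplicial vertex outside any clique that is not the whole graph.

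**Definition 3** *(triangulation)* A *triangulation* of $G$ is a chordal graph on its vertices in which adjacent vertices have different colours, every edge of $G$ is a clique, and the free vertices form a clique.

In the syntax tree of $M$, the nodes whose bags contain a given vertex form a subtree. Joining two vertices when they share a bag therefore gives a triangulation $H(M)$ of $G(M)$.

## 3 Completeness

### 3.1 Division

Division creates no laws beyond those of a group.

**Theorem 2** *For every $n$, each identity that holds in all finite density algebras follows from the basic laws and the reordering laws. In particular, it is valid.*

The proof is in the Appendix. It replaces inverses by $(p-1)$th powers in a ring of characteristic $p$.

### 3.2 The test rule

**Theorem 3** *For every $n$, the basic laws and the rule T derive exactly the valid identities.*

*Proof* Suppose the premise of T is valid. In a finite density algebra, $s-t$ is then orthogonal to all products of positive functions of single variables, so $s=t$. By Theorem 2 the conclusion is valid.

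For completeness it suffices, again by Theorem 2, to derive $M=M'$ whenever $G(M)\cong G(M')$. We use induction on the number $k$ of edges with at least two vertices.

By T it suffices to treat $M_1=E_N(gM)$ and $M_1'=E_N(gM')$. We regard the factors of $g$ as letters with one-element supports. The graphs of $M_1$ and $M_1'$ are isomorphic, they have the same $k$, and their free vertices lie in no edge.

Suppose $k=0$. Apply Lemma 1(i), working outwards from the innermost marginalization. Both monomials become the product of the labels with empty support and, for each bound vertex $v$, of $E_{\chi(v)}$ applied to the product of the labels at $v$.

Suppose $k>0$. Choose corresponding edges with at least two vertices, with label $\ell$ and support $A$. The basic laws give

$$E_N(u\cdot E_iw)=E_N(E_iu\cdot w),$$

since both sides equal $E_{N\setminus\{i\}}(E_iu\cdot E_iw)$. This exchange preserves the graph. Apply it, together with B1, along the branch leading to the chosen occurrence of $\ell$. We obtain $M_1=E_N(L\cdot\ell)$ for some monomial $L$.

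By Lemma 1(i) we may replace $L$ by $E_{N\setminus A}L$. Then $G(L)$ arises from $G(M_1)$ by deleting the chosen edge and making its vertices free. In the same way $M_1'=E_N(L'\cdot\ell)$ with $G(L')\cong G(L)$. By induction $L=L'$ is derivable. □

**Corollary 1** *Let $\mathcal C$ be a family of subsets of $N$. Put $F=\prod_{C\in\mathcal C}E_{N\setminus C}x_C$. An equation $s(x)=t(x)$ holds for all probability densities that are products of factors on the sets in $\mathcal C$, each bounded away from $0$ and $\infty$, if and only if $s(F/E_NF)=t(F/E_NF)$ is derivable from the basic laws and T.*

*Proof* These densities are exactly the values of the term $F/E_NF$. □

Thus the calculus proves every conditional independence of such a model. It also proves every other constraint on its marginals that can be written with the three operations.

### 3.3 At most three variables

**Theorem 4** *For $n\le2$, every reordering law follows from the basic laws. For $n=3$, every reordering law follows from the basic laws and the hexagon laws.*

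The proof, in the Appendix, reduces the problem to triangulations of a three-coloured polygon.

## 4 Incompleteness

### 4.1 Infinitesimal models

Let $\Delta$ be a set of reordering laws containing the basic laws that do not mention the inverse. A *step* replaces a part of a plain monomial that is a substitution instance of one side of a law in $\Delta$ by the same instance of the other side. Write $M\approx M'$ if a sequence of steps leads from $M$ to $M'$. Steps preserve the graph and the degree.

By an *analytic operation* we mean a real-analytic function $(0,\infty)^k\to(0,\infty)$, applied pointwise. Examples are the sum, real powers and the exponential.

**Lemma 3** *Suppose that the plain monomials $M,M'$ have the same degree and $M\not\approx M'$. Then $M=M'$ fails in some algebra satisfying the basic laws. If $\Delta$ consists of all reordering laws of depth at most $d$, where $d\ge2$, this algebra satisfies every valid identity of depth at most $d$. This remains true when analytic operations are added to the language.*

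*Proof* Let $D$ be the common degree. Let $R$ be the real vector space with the $\approx$-classes as basis, modulo the classes of degree above $D$. It is a commutative algebra with linear operators $E_i$. The only class of degree zero is $1$, and elements without constant term are nilpotent.

Each law in $\Delta$ holds for arbitrary elements of $R$. Indeed, give distinct names to the occurrences of indeterminates, matching the two sides through the isomorphism. The resulting reordering law has the same depth and is multilinear. In both cases that we need it belongs to $\Delta$, or is the original law: for the basic laws this is immediate, and for bounded depth it holds by definition. So it holds on basis elements, and hence on $R$.

Let $\mathfrak A$ be the set of elements of $R$ with positive constant term. Define the inverse and all analytic operations on $\mathfrak A$ by their Taylor series at the constant terms, which terminate. Then $\mathfrak A$ satisfies the basic laws. Substitute $1+x$ for every indeterminate $x$. The component of degree $D$ in $M-M'$ is the difference of two distinct basis elements. So $M=M'$ fails in $\mathfrak A$.

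Now let $s=t$ be valid and of depth at most $d$. Fix positive constants $c_j$. By induction on terms there are formal expansions

$$s(c+y)=\sum_k s_k(y),\qquad t(c+y)=\sum_k t_k(y),$$

where $s_k$ and $t_k$ are finite linear combinations of plain monomials of degree $k$ and depth at most $d$. These are the Taylor expansions in every finite density algebra, and they also compute the values in $\mathfrak A$.

By validity, $s_k-t_k$ vanishes in all finite density algebras. By Lemma 2(ii) it is a linear combination of differences of the two sides of laws in $\Delta$. So it vanishes on $R$, and $s=t$ holds in $\mathfrak A$. □

We apply the lemma only with these two choices of $\Delta$: the basic laws without inverse, and all reordering laws of depth at most $d$. For a general $\Delta$, read it with $\Delta$ closed under the renaming of occurrences just described.

### 4.2 The hexagon

**Proposition 1** *For $n=3$, the law H1 does not follow from the basic laws.*

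*Proof* Let $\Delta$ consist of the basic laws without inverse. By Lemma 3 it suffices to show that the two sides of H1 are not related by $\approx$.

Their common graph contains the six positions $0,\dots,5$, which form a hexagon because $0$ and $5$ are free. A chordal graph containing a hexagon has at least three of its diagonals. A three-coloured chordal graph on six vertices has at most nine adjacent pairs. So every triangulation contains exactly three diagonals.

Steps by B1, B2 and B3 do not change $H(M)$. A step by B4 changes only the bag between the two marginalizations. Suppressing that node gives a triangulation contained in both the old and the new $H(M)$. Hence no step changes the three diagonals.

The left side of H1 has the diagonals $13,35,15$, and the right side has $02,24,04$. □

### 4.3 The zipper

Let $n\ge4$. For distinct colours $a,b$, let $x_{ab}=E_{N\setminus\{a,b\}}x$ be the bivariate marginal of $x$. For distinct $a,b,h$, define operators on terms by

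$$S_{ab}F=E_b(x_{ab}F),$$

$$G_{abh}F=E_h\Big(x_{ah}\,E_b\big(x_{ab}\,E_a(x_{ab}\,E_b(x_{ab}\,x_{bh}\,F))\big)\Big).$$

Each attaches a *link* from a vertex of colour $a$ to one of colour $b$. The link of $S_{ab}$ is one edge. The link of $G_{abh}$ is *guarded*: it is a path coloured $a,b,a,b$, together with a *guard* of colour $h$ adjacent to both ends.

Put $(\alpha_i,\beta_i)=(1,3)$ for even $i$ and $(\alpha_i,\beta_i)=(2,4)$ for odd $i$. For $m\ge3$ define

$$A_i=G_{\alpha_i\alpha_{i+1}\beta_{i+1}}\quad(0\le i\le m-2),\qquad A_{m-1}=S_{\alpha_{m-1}\alpha_m},$$

$$B_0=S_{\beta_0\beta_1},\qquad B_j=G_{\beta_j\beta_{j+1}\alpha_j}\quad(1\le j\le m-1),$$

and

$$s_m=A_0B_0A_1B_1\cdots A_{m-1}B_{m-1}\,x_{\alpha_m\beta_m},$$

$$t_m=B_0\,(B_1A_0)(B_2A_1)\cdots(B_{m-1}A_{m-2})\,A_{m-1}\,x_{\alpha_m\beta_m}.$$

**Theorem 5** *Let $n\ge4$, $d\ge2$ and $m\ge d+4$. The identity $s_m=t_m$ is valid, but it does not follow from the valid identities of depth at most $d$. This remains true when analytic operations are added to the language.*

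Both terms have the same graph $Z$, which we call the *zipper*. It consists of the following.

- A path $P$, coloured $1,2$ alternately, through *stations* $u_0=o_1,u_1,\dots,u_m$. The link from $u_i$ to $u_{i+1}$ is that of $A_i$.
- A path $Q$, coloured $3,4$ alternately, through stations $v_0=o_3,v_1,\dots,v_m$. The link from $v_j$ to $v_{j+1}$ is that of $B_j$.
- The guards, and an edge joining $u_m$ to $v_m$.

Each edge also has private vertices, created inside $x_{ab}$.

To check that both terms have this graph, note that a guarded $A_i$ is always applied at a station $v_j$ with $j\equiv i \pmod 2$. A guarded $B_j$ is always applied at a station $u_i$ with $i\equiv j+1 \pmod 2$. So no marginalization captures the current station of the other path. This proves that $s_m=t_m$ is valid.

Every automorphism of $Z$ fixes $P$ and $Q$ pointwise. Indeed, the private vertices are the bound vertices lying in just one edge. Without them, $P$ is the component of $o_1$ among the colours $1,2$, and $Q$ is the component of $o_3$ among the colours $3,4$. The stations are therefore well defined in any monomial whose graph is isomorphic to $Z$.

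**Lemma 4** *Let $G(M)\cong Z$, and let $\Pi$ be the branch of $M$ from the root to the edge joining $u_m$ and $v_m$. Exactly one of the following holds.*

*(a) For no $i\le m-2$ do $u_i$ and $v_{i+2}$ share a bag.*

*(b) For every $i\le m-2$ they share a bag on $\Pi$.*

*Proof* The nodes of $\Pi$ whose bags contain a vertex $z$ form an interval $I(z)$. If a connected set of vertices meets both end bags of $\Pi$, then any two consecutive bags on $\Pi$ share a vertex of that set. We call this the *crossing property*.

The restriction of $H(M)$ to $P$ is chordal and two-coloured, so it is a forest. Hence $P$ has no chord in $H(M)$. Each bag on $\Pi$ therefore contains either one vertex of $P$ or two consecutive ones. By the crossing property, the intervals of the vertices of $P$ are nonempty and occur in the order of $P$, and exactly the consecutive ones meet. The same holds for $Q$.

For $i\le m-2$, let $J_i$ run from the last node of $I(u_i)$ to the first node of $I(u_{i+1})$. Apply the crossing property to the path obtained from $P$ by passing through the guard of this link. It shows that every bag on $J_i$ contains the guard, whose colour is $\beta_{i+1}$. These bags therefore contain just one vertex of $Q$. It is the same vertex throughout $J_i$, and its colour is $\beta_i$.

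Define $J_j'$ in the same way for the guarded links of $Q$, where $1\le j\le m-1$. The bags on $J_j'$ contain just one vertex of $P$, the same throughout, and its colour is $\alpha_{j+1}$.

The vertex of $Q$ on $J_i$ is a station. Otherwise it would be an inner vertex of a guarded link $j$, and we would have $J_i\subseteq J_j'$. This is impossible because several vertices of $P$ occur on $J_i$. Call this station $v_{\phi(i)}$. Then $\phi(i)\equiv i\pmod 2$, and $\phi$ is nondecreasing, so it is strictly increasing.

Suppose $\phi(i+1)\ge\phi(i)+3$, and put $j=\phi(i)+1$. Then $J_j'$ and $J_{j+1}'$ both lie between $J_i$ and $J_{i+1}$, hence inside $I(u_{i+1})$. So $u_{i+1}$ has both colours $\alpha_{j+1}$ and $\alpha_{j+2}$, which is impossible. Thus $\phi(i)=i+\tau$ for a constant even $\tau$. Since $0\le\phi\le m$, we have $\tau\in\{0,2\}$.

If $\tau=2$, the first bag of $J_i$ contains $u_i$ and $v_{i+2}$, which gives (b). If $\tau=0$, then $I(u_i)$ ends before $I(v_{i+2})$ begins. Two subtrees that meet a path in disjoint nonempty intervals are disjoint, which gives (a). □

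*Proof of Theorem 5* Let $\Delta$ consist of the reordering laws of depth at most $d$. By construction, $s_m$ satisfies (a) and $t_m$ satisfies (b). By Lemma 3 it suffices to show that a step preserves (b).

Let $M$ satisfy (b), and let $M'$ arise from it by a step using the law $s=t$. The syntax tree of $M$ consists of a context, the *skeleton* $s$, and the terms substituted for the occurrences of indeterminates in $s$. The isomorphism $G(s)\cong G(t)$ matches these occurrences and their bags. It therefore induces an isomorphism $G(M)\cong G(M')$ that carries every bag outside the skeleton into a bag of $M'$.

The branch $\Pi$ passes through at most $d$ marginalizations of the skeleton. So the skeleton bags on $\Pi$ contain, in total, at most $d+2$ vertices of colours $1$ and $2$. There are $m-1>d+2$ pairs in (b). Hence one of these pairs shares a bag outside the skeleton, and it also shares a bag in $M'$. By Lemma 4, $M'$ satisfies (b). □

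## 5 Discussions

Theorem 1 marks the limit of a purely equational treatment of positive densities. From four variables on, one integral can have two evaluation schemes that no sequence of rearrangements of bounded depth connects. The identities $s_m=t_m$ use only bivariate marginals of one density and no division. The obstruction therefore occurs already for expressions built from the coins of a cain. The test rule removes it, because a test function allows the graph to be opened one edge at a time.

These results concern identities. They do not decide implications between arbitrary conditional independence statements. They also do not cover densities with zeros, or languages that allow renaming.

The rule T quantifies over a test function in its premise. We do not know whether, for $n\ge4$, it can be replaced by finitely many ordinary implications between equations that hold in all density algebras.

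## Appendix

*Proof of Theorem 2.* In this proof, "provable" refers to the basic laws and the reordering laws.

*Step 1: reduced graphs.* Let $S$ be a set of vertices of a graph, with distinct colours. Join two bound vertices outside $S$ if they lie in a common edge, and let $C$ be a connected component. If every edge meeting $C$ lies in $C\cup S$, these edges form a *piece at $S$*. We view it as a graph with bound vertices $C$. Its free vertices are those of $S$, completed by isolated ones.

We define letters recursively, starting with $x$ and $x^{-1}$ for all indeterminates $x$. A graph over the letters defined so far is *reduced* if:

- no set of vertices carries both an edge $x$ and an edge $x^{-1}$;
- no set $S$ carries an edge labelled $\bar q$ while a piece at $S$ is isomorphic to $q$.

A *prime* is a reduced graph of a monomial that consists of a single piece at its free vertices. For each new isomorphism class of primes $q$, choose a monomial $T_q$ with that graph and introduce the letter $\bar q=T_q^{-1}$. Its support is the set of colours of the free vertices lying in edges of $q$. This is a letter by Lemma 1(i). Pieces of reduced graphs are reduced.

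Every monomial over these letters is provably equal to one with a reduced graph. Suppose that $\bar q$ and a piece isomorphic to $q$ both occur at $S$. Replace the letters of the piece by $1$, and replace this occurrence of $\bar q$ by $\bar q\,T_q$. The graph is unchanged up to isomorphism, so Lemma 1(ii) applies. Now cancel $\bar q\,T_q$. A pair $x,x^{-1}$ is treated in the same way. Each cancellation lowers the number of edges.

It follows by induction that every term is provably equal to a monomial with a reduced graph. Only the inverse needs comment. By Lemma 1(ii), a monomial with a reduced graph is a product of letters and of the monomials $T_q$, where $q$ runs over its pieces at the free vertices. Each such piece is a prime: a monomial for it is obtained by replacing all other letters by $1$. Inverting this product factor by factor gives a monomial.

Now let $s=t$ hold in all finite density algebras, and write $st^{-1}$ as a monomial with reduced graph $G$. If $G$ has no edges, then $st^{-1}=1$ is provable. Suppose that $G$ has an edge. We show that its value is not identically $1$.

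*Step 2: unfolding.* Call a reduced graph *small* if it has at most $r$ vertices and at most $r$ edges, and the same holds hereditarily for the primes in its labels. Choose $r$ so that $G$ is small, and fix a prime number $p>2r$. Pieces of small graphs are small.

The *unfolding* $U(G)$ of a small graph is defined recursively.

- If a vertex set carries $k\ge1$ edges $x^{-1}$, replace them by $p-k$ edges $x$.
- If a set $S$ carries $k\ge1$ edges $\bar q$, replace them by $p-k$ copies of $U(q)$, glued along $S$.

Call the vertices of $G$ *old*. Call the set of bound vertices of one of these copies a *cell*. By induction, a cell is nonempty and connected, and its set of outside neighbours is exactly $S$. Every edge of the copy meets the cell. Thus $U(G)$ is labelled by indeterminates, all its edge multiplicities are below $p$, and it has an edge if $G$ has one.

*Claim.* If $G$ and $G'$ are small, every isomorphism $\psi:U(G)\to U(G')$ restricts to an isomorphism $G\to G'$.

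We use induction on the number of bound vertices of $U(G)$. Within it, we show by downward induction on $k$ that $\psi$ and $\psi^{-1}$ map cells with $k$ vertices onto cells.

Consider the cells coming from $\bar q$ at $S$, and let them have $k$ vertices each. There are more than $r$ of them. So the image of one of them, say $C_1$, contains no old vertex. Being connected, this image lies in a cell $C'$. If $C'$ had more than $k$ vertices, then $\psi^{-1}(C')$ would be a cell properly containing $C_1$. Hence $\psi(C_1)=C'$.

The cell $C'$ comes from a letter $\bar q'$ at $S'=\psi(S)$, and $U(q)\cong U(q')$. The outer induction gives $q\cong q'$.

Let $C$ be any other cell coming from $\bar q$ at $S$. Its image is the set of bound vertices of a piece of $U(G')$ at $S'$, and this piece is isomorphic to $U(q)$. Suppose it contains an old vertex. Then it is the unfolding of a piece $h$ of $G'$ at $S'$, since unfolding an edge connects the same old vertices as the edge did. The outer induction gives $h\cong q$. This is impossible because $G'$ is reduced and has an edge $\bar q$ at $S'$. So $\psi(C)$ contains no old vertex, and it is a cell by the argument used for $C_1$.

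The same reasoning applies to $\psi^{-1}$. Thus cells correspond, with their labels, and so do old vertices. The multiplicities in $G$ can be read from $U(G)$ because $r<p-r$. This proves the claim.

It follows that $U(G)$ has no automorphism of order $p$. Such an automorphism would fix the old vertices, since there are fewer than $p$ of them. It would then preserve each cell, since fewer than $p$ cells have a given label and a given set $S$. By induction it would act trivially on each cell. By Cauchy's theorem, $p$ does not divide $|\operatorname{Aut}U(G)|$.

*Step 3: evaluation in characteristic $p$.* Put $U=U(G)$, and use the sets $X_i$ of Lemma 2. Write $x(z)=1+y(z)$.

Every term expands as a power series in the $y(z)$ with constant term $1$. Its coefficients are integer polynomials in the weights, modulo the relations $\sum_z\mu_i(z)=1$. If the value of $G$ were identically $1$, its series would be $1$.

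Reduce modulo $p$ and modulo all $y(z)^p$. Every element with constant term $1$ now has $p$th power $1$. So a power with exponent $-k$ equals the power with exponent $p-k$, and $G$ has the same value as $U$. Let $b_i$ be the number of bound vertices of colour $i$ in $U$. Homogeneity in each $\mu_i$ gives

$$Z_U=\prod_i\Big(\sum_z\mu_i(z)\Big)^{b_i}\qquad\text{in }\ \mathbb F_p[\mu,x]\big/\big(x(z)^p-1\big).$$

All multiplicities in $U$ are below $p$, so Lemma 2(i) remains true with the exponents of the $x(z)$ read modulo $p$. The coefficient of $\pi_U$ on the left is therefore $|\operatorname{Aut}U|$, which is nonzero in $\mathbb F_p$. On the right it is zero, because $\pi_U$ involves some $x(z)$. This contradiction completes the proof. □

*Proof of Theorem 4.* Now "provable" refers to the basic laws, together with the hexagon laws if $n=3$. We prove the following for graphs over arbitrary letters, in which every bound vertex lies in an edge:

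> If $G$ has a triangulation, then it is the graph of a monomial, and all monomials with graph $G$ are provably equal.

We use induction on the number $b$ of bound vertices. By Lemma 1(i), a marginalization whose vertex lies in no edge may be deleted. This settles $b=0$. Let $b\ge1$.

*Step 1: eliminating a vertex.* For a bound vertex $v$, let $V(v)$ be the union of the edges containing $v$. Call $v$ *eliminable* in a triangulation $H$ if $V(v)$ is a clique of $H$. A simplicial bound vertex is eliminable, and one exists.

For an eliminable $v$, form $G/v$ by deleting $v$ and replacing the edges through it by one edge on $V(v)\setminus\{v\}$. Its label is $E_{\chi(v)}$ applied to the product of their labels. Then $H-v$ triangulates $G/v$. By induction, $G/v$ has monomials, and they are all provably equal. Writing out the new letter turns them into monomials with graph $G$. Let $[v]$ be their class under provable equality.

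The class $[v]$ is the same for all vertices eliminable in $H$. To see this, let $v$ be simplicial and let $w\ne v$ be eliminable.

If $v$ and $w$ share no edge, then $G/v/w=G/w/v$. This graph is triangulated by $H-v-w$, and a monomial for it lies in both classes.

If they share an edge, then $V(v)\cup V(w)$ is a clique, since it lies in the closed neighbourhood of $v$ in $H$. The graphs $G/v/w$ and $G/w/v$ are both triangulated by $H-v-w$, and they differ only in one label. By Lemma 1(i) and B4, both labels are provably equal to $E_{\chi(v)}E_{\chi(w)}$ applied to the product of all labels at $v$ or $w$. Again $[v]=[w]$.

Denote this common class by $[H]$. If $H\subseteq H'$, then $[H]=[H']$, because a vertex eliminable in $H$ is eliminable in $H'$.

Every monomial $M$ with graph $G$ lies in $[H(M)]$. Indeed, take an innermost marginalization among those whose vertex $v$ lies in an edge, and move out of it the letters whose edges do not contain $v$. This gives a monomial for $G/v$, and $V(v)$ lies in a bag.

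It remains to show that $[H]$ does not depend on $H$. This is clear for $b=1$, so let $b\ge2$.

*Step 2: cutting along a clique.* Let $W$ be a nonempty proper subset of the bound vertices. Let $S$ consist of the vertices outside $W$ that share an edge with a vertex of $W$. We claim that

$$[H]=[H']\quad\text{whenever $S$ is a clique in both $H$ and $H'$.}\tag{2}$$

Let $G_1$ consist of the edges meeting $W$, with the vertices of $S$ made free. The restriction of $H$ to $W\cup S$, completed by the missing free vertices, triangulates $G_1$. By induction $G_1$ has a monomial $\ell$, unique up to provable equality.

Let $G_2$ arise from $G$ by deleting $W$ and replacing these edges by one edge $\ell$ on $S$. It is triangulated by $H-W$. By induction its monomials form one class, and this class does not depend on $H$.

Choose $w\in W$ simplicial in the restriction of $H$ to $W\cup S$. Then $w$ is eliminable in $H$, and we may take $\ell$ to come from a monomial for $G_1/w$. So the class just defined is $[w]=[H]$. The same argument applies to $H'$, which proves (2).

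*Step 3: reduction to a polygon.* Call $W$ *forced* if its set $S$ is a clique in every triangulation. By (2), we may assume that no nonempty proper subset of the bound vertices is forced.

Let $G^*$ be the ordinary graph in which two vertices are adjacent if they share an edge of $G$ or are both free. Fix a triangulation, and order the bound vertices by repeatedly removing a simplicial one from it. Process them in this order, starting from $G^*$. As long as the next vertex has exactly two neighbours and they are nonadjacent, remove it and join them.

The current graph always lies inside the remaining triangulation, and $G^*$ is a subdivision of it. The next vertex has at most $n-1\le2$ neighbours. So the process stops at a vertex $v$ that has either at most one neighbour or two adjacent neighbours $s,t$. It stops at the latest at the last bound vertex, whose neighbours are free.

In the first case $v$ has at most one neighbour in $G^*$, so $\{v\}$ is forced. This finishes the proof for $n\le2$.

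In the second case, let $W$ be the interior of the corresponding path from $s$ to $t$ through $v$ in $G^*$. Its vertices are bound and have degree two. Suppose that $s$ and $t$ are nonadjacent in $G^*$. Then a second path of this kind joins them, with nonempty interior $W'$. We show that a forced proper subset exists.

- Suppose $s$ and $t$ are connected in $G^*-W-W'$. Then three internally disjoint paths join them. If they were nonadjacent in some triangulation, a minimal separator would be a clique meeting all three paths. This would give a $K_4$ minor, which a three-coloured chordal graph cannot have, as its treewidth is at most two. So $W$ is forced.
- Otherwise one of their two components, say the component $C$ of $t$, contains no free vertex. If $C\ne\{t\}$, then $C\setminus\{t\}$ is forced.
- If $C=\{t\}$, the two paths form a cycle whose vertices other than $s$ are bound and have degree two. Removing $s$ and one of its neighbours from this cycle leaves a forced proper subset.

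Hence $s$ and $t$ are adjacent in $G^*$. Then $W$ is forced, so it contains all the bound vertices. Thus $s$ and $t$ are free, and together with $W$ they form a polygon.

Every triangulation of $G$ contains a division of this polygon into triangles by noncrossing diagonals, obtained by repeatedly splitting along a chord. By Step 1 it suffices to compare such divisions. By (2), two divisions with a common diagonal have the same class.

*Step 4: the polygon.* Every triangle contains all three colours. If some colour occurs only once on the polygon, the division is therefore unique. This covers polygons with at most five vertices. Assume from now on that every colour occurs at least twice.

Suppose there are six vertices. Read from $s$ to $t$, the colours form one of the words

$$acbacb,\qquad abcacb,\qquad acabcb,\qquad acbcab.$$

The fourth is the second reversed, with $a$ and $b$ exchanged. A division is determined by the vertex of colour $c$ in the triangle on $st$, since the remaining polygons have at most five vertices. So there are at most two divisions, and they are those of the two sides of H1, H2 or H3.

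For $x_r$ in that law, substitute the product of the labels on the $r$th side of the path. Assign the labels on a single bound vertex to one of the sides at that vertex. Then multiply the law by the labels of the edges containing no bound vertex. The resulting identity equates the two classes.

Finally, suppose there are at least seven vertices. Since all three colours occur, some vertex $z$ has polygon neighbours of different colours. In a given division, the neighbours of $z$ form a path $w_1,\dots,w_k$ whose two colours alternate. So $k$ is even.

Suppose $k\ge4$. Another vertex has the colour of $z$, so the triangles at $z$ do not fill the polygon. Hence some $w_lw_{l+1}$ lies in a second triangle, whose third vertex $z'$ has the colour of $z$. Choose four consecutive vertices $w_j,\dots,w_{j+3}$ that include $w_l$ and $w_{l+1}$. The three triangles at $z$ between them, together with the triangle $z'w_lw_{l+1}$, form a hexagon.

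Divide this hexagon anew: use the triangle $zw_jw_{j+3}$, and join $z'$ to all of $w_j,\dots,w_{j+3}$. The new division respects the colours, and it lowers $k$ by two. Since the polygon has at least seven vertices, some side of the hexagon is a diagonal common to the old and new divisions. So the class is unchanged.

Repeating this move, we reach $k=2$. Thus every division has the same class as one containing the diagonal that joins the two polygon neighbours of $z$. By (2), all these classes coincide. This completes the induction. □
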